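# How Narrow Can the Danger Zone Be? Sharp Bounds on Shell Coverage and Posterior Weight in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Memorization in diffusion models has been traced to a *danger zone*: the noise levels at which the posterior weight and the Gaussian shell coverage of the training set are both high. We find the smallest possible width of this zone for $N$ training points in $\mathbb R^d$. Let $N\to\infty$, and suppose that either the shell parameter $c$ is fixed and $\log N=o(d)$, or $c\to\infty$ with $c=o(d)$. Let "high" mean a fixed level that a single shell can reach. Then in every dataset of distinct points, almost every point has its own danger zone. The endpoints of the zone differ by at least the factor $\Lambda$ given by
$$\Lambda(\Lambda-1)\cdot 2d\,(1-N^{-2/d})=(1-o(1))\,h,$$
where $h$ is an explicit shell thickness of order $\sqrt{cd}$. Standard Gaussian data attain this bound, up to a change of $e^{-c}$ in the level. For fixed $c$, we also show that the known nearest-neighbor lower bound on coverage is accurate to $2e^{-c}+o(1)$ for every atomless distribution when $\log N\ll\sqrt d$. It misses almost all of the coverage for Gaussian data when $\sqrt d\ll\log N\ll d$.

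## 1 Introduction

The training loss of a diffusion model is minimized by a denoiser that reproduces the training set. It is therefore natural to ask which noise levels push a model toward copying. Dodson et al. [1] answer with two curves. The *posterior weight* records how firmly a noisy training point identifies its source. The *shell coverage* records how often a noisy test point lands in a Gaussian shell around a training point. On image data they find an interval where both curves are high, and they reduce memorization by removing it from training.

Their Theorems 4.2 and 4.8 bound each curve separately, and they leave precise noise ranges to future work. This leaves open whether the danger zone is special to images, whether more data would close it, and how much of the schedule it must occupy.

**Our work.** We compare the two curves directly, with no assumption on the geometry of the data.

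- We determine the narrowest danger zone of a typical point in the two asymptotic regimes above (Theorem 3.2). Gaussian data are extremal.
- For the averaged curves of [1], we prove that coverage persists to lower noise by the same factor after the posterior has concentrated (Theorem 3.3). This holds for every atomless distribution once $d$ and $N$ are large.
- We give an upper bound on coverage in terms of nearest-neighbor distance. For fixed $c$, $N\to\infty$ and $\log N=O(\sqrt d)$, it is sharp up to $O(e^{-c})$ (Theorem 4.1).

The main step concerns the distance at which points get confused. A union bound, as used in [1], allows confusion at squared distance $8\sigma^2\log N$, and a single point can be confused that far away. We show that for almost every point of every dataset, squared distance $(1+o(1))\,2d(1-N^{-2/d})\sigma^2$ is enough to find a near tie. This is at most half as large.

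**More related work.** Shells were proposed as the supervised region by Song et al. [2]. The noise level at which the posterior collapses is computed in [3, 4] and given an information-theoretic form in [5]. Merger and Goldt [6] study a different, local notion of coverage. To our knowledge, none of these works relates shell coverage to posterior weight.

Our tools come from coding theory. Gaussian isoperimetry was applied to decoding thresholds by Tillich and Zémor [7], and concentration of such thresholds is used for diffusion models in [8]. Pairing a sharp threshold with an entropy bound follows the strategy of Kudekar et al. [9]. The Gaussian example is a random-coding calculation in the manner of Shannon [10].

## 2 Background

Throughout, $Z\sim\mathcal N(0,I_d)$, $\varphi_\sigma$ is the density of $\sigma Z$, and $F$ is the standard normal distribution function. The training set is $\mathcal D=\{x_1,\dots,x_N\}$.

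**Posterior weight.** The empirical optimal denoiser is $\sum_i w_i(y)x_i$, where $w_i(y)\propto\varphi_\sigma(y-x_i)$ and the weights sum to one. The posterior weight of [1] is
$$W_\sigma(\mathcal D)=\mathbb E\max_i w_i(X+\sigma Z),\qquad X\text{ uniform on }\mathcal D.$$
By Bayes' rule, it is the best probability of recovering $X$ from $X+\sigma Z$. The nearest-point rule achieves it.

**Shell coverage.** For $0<c\le d/4$, put $r_{\rm in}^2=d-2\sqrt{cd}$ and $r_{\rm out}^2=d+2\sqrt{cd}+2c$. By [11], each of the events $\|Z\|<r_{\rm in}$ and $\|Z\|>r_{\rm out}$ has probability at most $e^{-c}$. The shell around $x$ is
$$S_\sigma(x)=\{y:\sigma r_{\rm in}\le\|y-x\|\le\sigma r_{\rm out}\}.$$
The coverage $C_\sigma(p,\mathcal D)$ is the probability that $X+\sigma Z\in\bigcup_iS_\sigma(x_i)$ for a test point $X\sim p$. The experiments in [1] use $c=5$.

**Notation.** We will use
$$Q=2d\big(1-(N+1)^{-2/d}\big),\qquad \psi(t)=\mathbb P\big(\|Z\|^2\le r_{\rm out}^2-t\big).$$
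Note that $Q\le\min\{2d,\,4\log(N+1)\}$, and that $Q\to\infty$ exactly when $d$ and $N$ both do. For fixed $c$ and $d\to\infty$, the central limit theorem gives, uniformly in $t$,
$$\psi(t)=F\big(\sqrt{2c}-t/\sqrt{2d}\big)+o(1).\tag{1}$$

## 3 The Narrowest Danger Zone

### 3.1 The Danger Zone of a Point

Different parts of a dataset can live at different scales, and then the averaged curves need not be high together. We therefore begin with the curves of one point. Let $\mathcal X$ be a set of $N+1$ distinct points. Each $x\in\mathcal X$ serves in turn as the test point, with the other $N$ as the training set.

**Definition 3.1.** Let $W_\sigma(x)$ be the probability that $x$ is the point of $\mathcal X$ nearest to $x+\sigma Z$. Let $C_\sigma(x)$ be the probability that $x+\sigma Z$ lies in the shell of another point of $\mathcal X$. The *danger zone of $x$ at level $\delta$* is
$$\mathcal Z_\delta(x)=\{\sigma>0:\ W_\sigma(x)\ge1-\delta,\ \ C_\sigma(x)\ge1-\delta\}.$$
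The *ratio* of an interval $[a,b]$ is $b/a$.

When $\mathcal X$ is drawn i.i.d. from an atomless distribution $p$, write $\overline W_\sigma$ and $\overline C_\sigma$ for the expectations of these curves. Then $\overline C_\sigma=\mathbb E\,C_\sigma(p,\mathcal D)$ and $\overline W_\sigma=\mathbb E\,W_\sigma(\mathcal X)$. Removing a competitor can only help recovery, so $\overline W_\sigma\le\mathbb E\,W_\sigma(\mathcal D)$.

### 3.2 The Smallest Width

Fix $\delta\in(0,1/2)$ and let $z_\delta=F^{-1}(1-\delta)$. We consider $N\to\infty$ in either of two regimes.

- **(R1)** $c$ is fixed with $\sqrt{2c}>z_\delta$, and $\log N=o(d)$.
- **(R2)** $c\to\infty$ and $c=o(d)$, with no restriction on the growth of $N$.

Define the shell thickness $h$ by $\psi(h)=1-\delta$. In both regimes,
$$h=(1+o(1))\sqrt{2d}\,\big(\sqrt{2c}-z_\delta\big),\qquad Q\to\infty,\qquad \sqrt Q\ll h\ll d.\tag{2}$$
Let $\Lambda_*(t)=\frac12\big(1+\sqrt{1+4t/Q}\big)$, the solution $\Lambda\ge1$ of $\Lambda(\Lambda-1)Q=t$.

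**Theorem 3.2.** *Assume (R1) or (R2), and fix $\theta\in(0,\delta)$. For all large $N$ the following hold.*

1. *For every set $\mathcal X$ of $N+1$ distinct points, all but a fraction $e^{-\sqrt Q}$ of the points $x$ have an interval of ratio $\Lambda_*((1-\theta)h)$ inside $\mathcal Z_{\delta+e^{-c}+\theta}(x)$.*
2. *If $x$ and the training points are i.i.d. $\mathcal N(0,I_d)$, then with probability $1-o(1)$ the set $\mathcal Z_{\delta-\theta}(x)$ lies inside an interval of ratio $\Lambda_*((1+\theta)h)$.*

The narrowest zone thus has the following widths in $\log\sigma$.

| Regime | $\log\Lambda_*(h)$ |
|---|---|
| $\log N\ll\sqrt d$, $c$ fixed | $\frac12\log\frac{h}{4\log N}+o(1)$ |
| $\sqrt d\ll\log N\ll d$, $c$ fixed | $(1+o(1))\frac{h}{4\log N}$ |
| $\log N\gg d$, (R2) | $(1+o(1))\sqrt{c/d}$ |

The lower bound follows from a finite-sample statement, which also covers the averaged curves.

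**Theorem 3.3.** *For each $\varepsilon\in(0,1]$ there is a constant $\kappa=\kappa(\varepsilon)$ such that the following hold whenever $Q\ge\kappa$. For $\Lambda\ge1$, put*
$$H(\Lambda)=(1+\varepsilon)\Lambda(\Lambda-1)Q+\kappa\Lambda\sqrt Q.$$

1. *In every set of $N+1$ distinct points, all but a fraction $e^{-\sqrt Q}$ of the points $x$ have a noise level $\sigma_x$ such that, for all $\Lambda\ge1$ and $\sigma\in[\sigma_x/\Lambda,\sigma_x]$,*
$$W_\sigma(x)\ge1-\varepsilon,\qquad C_\sigma(x)\ge\psi(H(\Lambda))-e^{-c}-\varepsilon.$$
2. *For every atomless $p$, every $\sigma>0$ and every $\Lambda\ge1$,*
$$\overline C_{\sigma/\Lambda}+\overline W_\sigma\ \ge\ \psi(H(\Lambda))-e^{-c}-\varepsilon.$$

To read part 2, suppose that $\overline W$ is high up to $\sigma_1$ and low from $\sigma_2$ on. If $\psi(H(\Lambda))$ is near one, both averaged curves are high on $[\sigma_2/\Lambda,\sigma_1]$. This interval is nonempty when the posterior transition has ratio at most $\Lambda$.

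**Remark 3.4.** For the CIFAR-10 parameters $d=3072$, $c=5$ and $\delta=0.05$, we have $h\approx128$. The formula gives $\Lambda_*(h)\approx2.7$ for $N=1000$ and $2.3$ for $N=50000$. These are values of the limiting formula. Our constant $\kappa$ is too large to certify them at these sizes.

**Remark 3.5.** The exceptional points cannot be dropped. Take $\mathcal X=\{0,e_1,\dots,e_N\}$ with $d\ge N$ and $x=0$, in regime (R1). The squared distance from $\sigma Z$ to the nearest $e_j$, divided by $\sigma^2$, is
$$\|Z\|^2+\sigma^{-2}-2\sigma^{-1}\max_{j\le N}Z_j.$$
Since the maximum is asymptotic to $\sqrt{2\log N}$, the set $\mathcal Z_{\delta-\theta}(0)$ has ratio at most $(1+o(1))\sqrt{h/(8\log N)}$. This is smaller than $\Lambda_*(h)$ by a factor $\sqrt2$.

The zone also cannot be much wider than our lower bound when $N$ is moderate.

**Proposition 3.6.** *Suppose $2\delta+e^{-c}<1$. For every $\mathcal X$ and $x$, any $\sigma<\sigma'$ in $\mathcal Z_\delta(x)$ satisfy*
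$$\sigma'/\sigma\le\max\Big\{2,\ \sqrt{2\sqrt{cd}+c}\,\big/z_\delta\Big\}.$$

For example, take $c=5$ and level $0.05$, and let $N\to\infty$ polynomially in $d$. Then almost every point of every dataset has a danger zone of ratio $d^{1/4+o(1)}$. The exponent is set by the ambient dimension alone.

### 3.3 Confusions Are Local

The next lemma drives Theorems 3.2, 3.3 and 4.1. It concerns the noise level at which a point first starts to be mistaken for others.

**Lemma 3.7.** *Let $\varepsilon\in(0,1]$ and $\eta=\varepsilon/64$. For each $x\in\mathcal X$ choose $\sigma_x$ with $W_{\sigma_x}(x)=1-\eta$. There is $\kappa=\kappa(\varepsilon)$ such that, if $Q\ge\kappa$, all but a fraction $e^{-\sqrt Q}$ of the points $x$ have the following property. With probability at least $1-\eta$, some $x'\in\mathcal X\setminus\{x\}$ satisfies*
$$\|x'-x\|^2\le(1+\varepsilon)Q\sigma_x^2,\qquad \|x+\sigma_xZ-x'\|^2\le\sigma_x^2\big(\|Z\|^2+\kappa\sqrt Q\big).$$

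When the noise is divided by $\Lambda$, such a competitor falls behind $x$ by at most about $\Lambda(\Lambda-1)Q$ in normalized squared distance. Its shell keeps covering the noisy point until this gap reaches $h$. That is the origin of $\Lambda_*$.

## 4 What Shell Coverage Measures

### 4.1 Nearest-Neighbor Bounds

Let $r$ be the distance from a test point $X\sim p$ to the training set, divided by $\sigma$. Theorem 4.8 of [1] shows that $\overline C_\sigma\ge\mathbb E\,\Phi_{d,c}(r)$, where
$$\Phi_{d,c}(t)=\mathbb P\big(\|Z\|,\ \|Z+te_1\|\in[r_{\rm in},r_{\rm out}]\big).$$
In the experiments of [1], this bound nearly coincides with the coverage. We show when that must happen and when it can fail.

**Theorem 4.1.** *Let $p$ be atomless.*

1. *With $\varepsilon,\kappa$ as in Theorem 3.3 and $Q\ge\kappa$, for every $\sigma>0$,*
$$\overline C_\sigma\le\mathbb E\,\psi\Big(r\big(r-\sqrt{(1+\varepsilon)Q}\big)_+\Big)+e^{-c}+\varepsilon.$$

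*In the remaining parts, $c$ is fixed and $N\to\infty$.*

2. *If $\log N=o(\sqrt d)$, then $\overline C_\sigma\le\mathbb E\,\Phi_{d,c}(r)+2e^{-c}+o(1)$, uniformly in $p$ and $\sigma$.*
3. *If $p=\mathcal N(0,I_d)$ and $\log N=O(\sqrt d)$, then, uniformly in $\sigma$,*
$$\overline C_\sigma\ge\mathbb E\,\psi\big(r(r-\sqrt Q)_+\big)-e^{-c}-o(1).$$
4. *If $p=\mathcal N(0,I_d)$ and $\sqrt d\ll\log N\ll d$, there are noise levels at which $\overline C_\sigma\ge1-2e^{-c}-o(1)$ and $\mathbb E\,\Phi_{d,c}(r)\to0$.*

### 4.2 Coverage and Supervision

High coverage is read in [1] as a sign that training supervises the region where noisy test points fall. The following elementary bound limits that reading. It is a distribution-free form of a phenomenon described in [3, 4]. Write $p_\sigma=p*\varphi_\sigma$ and $p_{\mathcal D,\sigma}=\frac1N\sum_i\varphi_\sigma(\cdot-x_i)$.

**Proposition 4.2.** *Let $\mathcal D$ consist of $N\ge2$ i.i.d. points from any distribution $p$. Then*
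$$\mathbb E\int\min\{p_\sigma,p_{\mathcal D,\sigma}\}\le2\sqrt{1-\mathbb E\,W_\sigma(\mathcal D)}.$$

When the posterior weight tends to one, the region $\{p_{\mathcal D,\sigma}>p_\sigma\}$ therefore holds almost all noisy training data and almost no noisy test data. The shell coverage can still be high at the same noise level, because the shells contain much more than this region.

## 5 Discussion

In the regimes studied here, a typical point of any dataset has a danger zone, and the minimum width is the Gaussian one. With a fixed shell parameter, shrinking the zone to a bounded ratio requires at least $\exp(\Omega(\sqrt d))$ samples. A rule that skips the whole zone must therefore skip a substantial range of noise levels. At the same time, the existence of the zone is not by itself evidence of memorization risk.

Our statements concern the two geometric curves and make no claim about trained networks. We also do not determine the minimum width when $c$ is fixed and $\log N$ is of order $d$ or larger. There the error term $\kappa\sqrt Q$ is comparable to the shell thickness.

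## Appendix A: Confusions Are Local

### A.1 Preliminaries

Index $\mathcal X$ as $x_0,\dots,x_N$ and put $v_{ij}=x_j-x_i$. Define the margins
$$\Delta_{ij}(\sigma)=\frac{\|x_i+\sigma Z-x_j\|^2}{\sigma^2}-\|Z\|^2=\frac{\|v_{ij}\|^2}{\sigma^2}-\frac{2\langle Z,v_{ij}\rangle}{\sigma},\qquad \Delta_i(\sigma)=\min_{j\ne i}\Delta_{ij}(\sigma).$$
Then $W_\sigma(x_i)=\mathbb P(\Delta_i(\sigma)>0)$. For every $\lambda>0$,
$$\Delta_{ij}(\sigma/\lambda)=\lambda\Delta_{ij}(\sigma)+\lambda(\lambda-1)\|v_{ij}\|^2/\sigma^2.\tag{3}$$

Let $t_i(Z)=\max_{j\ne i}2\langle Z,v_{ij}\rangle/\|v_{ij}\|^2$. Then $\Delta_i(\sigma)>0$ exactly when $t_i<1/\sigma$. The variable $t_i$ has no atoms, and $\mathbb P(t_i>0)\ge1/2$. So $W_\sigma(x_i)$ is continuous and nonincreasing in $\sigma$, and the noise level $\sigma_i:=\sigma_{x_i}$ in Lemma 3.7 exists.

We use the following form of Gaussian isoperimetry [12]. Let $f$ be $\ell$-Lipschitz and let $u=2F^{-1}(1-\eta/2)$. Then
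$$\mathbb P(f(Z)\le a)\ge\eta/2\quad\Longrightarrow\quad\mathbb P(f(Z)\le a+\ell u)\ge1-\eta/2.\tag{4}$$

**Lemma A.1.** *Let $U$ take at most $N+1$ values in $\mathbb R^d$, and let $Y=U+\tau Z$. Given $Y$, draw $U'$ independently from the posterior of $U$. Then $\mathbb E\|U-U'\|^2\le Q\tau^2$.*

*Proof.* Rescale so that $\tau=1$. Put $m=\mathbb E\|U-\mathbb E[U\mid Y]\|^2$, so that $\mathbb E\|U-U'\|^2=2m$. The score of $Y$ is $-\mathbb E[Z\mid Y]$, so its Fisher information is $J=d-m$. Its differential entropy satisfies
$$\mathsf h(Y)\le\tfrac d2\log(2\pi e)+\log(N+1).$$
Stam's inequality [13] states that $J\ge2\pi e\,d\,e^{-2\mathsf h(Y)/d}$. Hence $d-m\ge d(N+1)^{-2/d}$, which is the claim. ∎

### A.2 Proof of Lemma 3.7

Put $L=(1+\varepsilon)Q$ and $\gamma=2u/\sqrt L$. Take $\kappa$ large enough that $\gamma\le\varepsilon/64$.

Call $j\ne i$ *near* $i$ if $\|v_{ij}\|^2\le L\sigma_i^2$, and *far* from $i$ otherwise. Define
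$$\mu_i=\min_{j\text{ near}}\Delta_{ij}(\sigma_i),\qquad b_{ij}=\frac{2\sigma_i\langle Z,v_{ij}\rangle}{\|v_{ij}\|^2},\qquad b_i=\max_{j\text{ far}}b_{ij},$$
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. When finite, $\mu_i$ is a $2\sqrt L$-Lipschitz function of $Z$, and $b_i$ is a $2/\sqrt L$-Lipschitz function of $Z$.

Call $i$ *good* if $\mathbb P(\mu_i\le4\gamma L)\ge\eta/2$, and *bad* otherwise. For good $i$, (4) gives $\mu_i\le10u\sqrt L\le15u\sqrt Q$ with probability at least $1-\eta/2$. So good points have the required property once $\kappa\ge15u$. It remains to count the bad points.

**Step 1: behavior of a bad point.** The event $\{\Delta_i(\sigma_i)\le0\}$ equals $\{\mu_i\le0\}\cup\{b_i\ge1\}$ and has probability $\eta$. For bad $i$, it follows that $\eta/2\le\mathbb P(b_i\ge1)\le\eta$. Apply (4) to $b_i$ and to $-b_i$. We find that
$$E_i=\{\mu_i>4\gamma L,\ \ |b_i-1|\le\gamma\}$$
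has probability at least $1-2\eta$.

Let $\tau_k=e^{k\gamma}$ for $k\in\mathbb Z$. Partition the bad indices into classes
$$\Gamma_k=\{i\text{ bad}:\ e^{-4\gamma}<\sigma_i/\tau_k\le e^{-3\gamma}\}.$$
For $i\in\Gamma_k$, the number $\lambda=\sigma_i/\tau_k$ lies in $[1-4\gamma,\,1-2\gamma]$, and
$$\Delta_{ij}(\tau_k)=\lambda\frac{\|v_{ij}\|^2}{\sigma_i^2}(\lambda-b_{ij})=\frac{\|v_{ij}\|^2}{\tau_k^2}\Big(1-\frac{b_{ij}}\lambda\Big).$$
On $E_i$ the following three facts hold.

- **(a)** Every near $j$ has $\Delta_{ij}(\tau_k)>0$. Indeed, (3) gives $\Delta_{ij}(\tau_k)\ge\lambda(\mu_i-4\gamma L)$.
- **(b)** Some far $j$ has $\Delta_{ij}(\tau_k)\le-\gamma L/2$. Take the $j$ that attains $b_i\ge1-\gamma$.
- **(c)** Every far $j$ has $\Delta_{ij}(\tau_k)\ge-\|v_{ij}\|^2/(2\tau_k^2)$. Indeed, $b_{ij}/\lambda\le(1+\gamma)/(1-4\gamma)\le3/2$.

**Step 2: bad points can often be told apart within their class.** Fix a nonempty class $\Gamma_k$ and write $\tau=\tau_k$. Let $I$ be uniform on $\Gamma_k$ and let $Y=x_I+\tau Z$. Draw $I'$ independently from the posterior of $I$ given $Y$. The triples $(I,I',Y)$ and $(I',I,Y)$ have the same law.

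Call the pair *close* if $I\ne I'$ and $\|v_{II'}\|^2\le L(1-4\gamma)^2\tau^2$. In a close pair, $I'$ is near $I$. By symmetry and (a),
$$\mathbb P(\text{close})\le2\,\mathbb P\big(\text{close},\ \|Y-x_{I'}\|\le\|Y-x_I\|\big)\le2\,\mathbb P(E_I^c)\le4\eta.$$
Lemma A.1 now gives
$$Q\ge L(1-4\gamma)^2\big(1-4\eta-\mathbb P(I=I')\big).$$
Since $(1+\varepsilon)(1-4\gamma)^2\ge1+3\varepsilon/4$, we obtain $\mathbb P(I=I')\ge3\varepsilon/7-4\eta$.

The nearest-point rule within $\Gamma_k$ is optimal, so it recovers $I$ with at least this probability. Let $A_i$ be the event that $E_i$ holds and that $x_i$ is the point of $\Gamma_k$ nearest to $x_i+\tau Z$. Then
$$\sum_{i\in\Gamma_k}\mathbb P(A_i)\ge\Big(\frac{3\varepsilon}7-6\eta\Big)|\Gamma_k|\ge\frac\varepsilon3|\Gamma_k|.\tag{5}$$

**Step 3: change of measure.** The sets $R_i=\{x_i+\tau z:z\in A_i\}$, for $i\in\Gamma_k$, are disjoint up to null sets. For almost every $y\in R_i$ there is a unique nearest point $x_j$ in the whole of $\mathcal X$. By (a) and (b), $j$ is far from $i$, and
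$$\varphi_\tau(y-x_i)\le e^{-\gamma L/4}\varphi_\tau(y-x_j).$$

Write $y=x_j+\tau z'$. Evaluated at $z'$, the margin $\Delta_{ji}(\tau)$ is at most $\|v_{ij}\|^2/(2\tau^2)$, by (c). Applying (3) with $\lambda=1/2$ gives $\Delta_{ji}(2\tau)\le0$. Since $x_j$ is nearest to $y$, we conclude that $1/(2\tau)\le t_j(z')<1/\tau$. Integrating over the union of the sets $R_i$ yields
$$\sum_{i\in\Gamma_k}\mathbb P(A_i)\le e^{-\gamma L/4}\sum_{j=0}^N\mathbb P\Big(\frac1{2\tau_k}\le t_j<\frac1{\tau_k}\Big).\tag{6}$$

**Step 4: summing over scales.** A given value of $t_j$ satisfies the condition in (6) for at most $1+(\log2)/\gamma\le1/\gamma$ values of $k$. Sum (5) and (6) over $k$. The fraction of bad points is at most
$$\frac3{\varepsilon\gamma}e^{-\gamma L/4}=\frac{3\sqrt L}{2u\varepsilon}e^{-u\sqrt L/2}.$$
Since $u>4$ and $L\ge Q$, this is at most $e^{-\sqrt Q}$ for large enough $\kappa$. ∎

## Appendix B: Width of the Danger Zone

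### B.1 Proof of Theorem 3.3

Enlarge $\kappa$ so that $2\eta+e^{-\sqrt\kappa}\le\varepsilon$, and write $H=H(\Lambda)$. For good $i$, apply (3) to the competitor from Lemma 3.7, with $0<\lambda\le\Lambda$. This gives
$$\mathbb P\big(\Delta_i(\sigma)\le H\big)\ge1-\eta\qquad\text{for every }\sigma\ge\sigma_i/\Lambda.\tag{7}$$

*Part 1.* Let $i$ be good and $\sigma\in[\sigma_i/\Lambda,\sigma_i]$. Then $W_\sigma(x_i)\ge1-\eta$. Together with (7), this shows that $0<\Delta_i(\sigma)\le H$ with probability at least $1-2\eta$. If also $r_{\rm in}^2\le\|Z\|^2\le r_{\rm out}^2-H$, the shell of the nearest competitor contains $x_i+\sigma Z$. Hence
$$C_\sigma(x_i)\ge\psi(H)-e^{-c}-2\eta.$$

*Part 2.* By exchangeability, we may fix $\mathcal X$ and choose the test index $I$ uniformly. Put $s=\sigma/\Lambda$ and $Y=x_I+sZ$.

We first bound the chance that $Y$ is uncovered because it is too close to a competitor. Let $B$ be the event that all of the following hold:

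- $Y$ lies in no shell $S_s(x_j)$ with $j\ne I$;
- $\|Z\|\le r_{\rm out}$;
- some point of $\mathcal X$ is at distance less than $sr_{\rm in}$ from $Y$.

Fix $y$, and call $x_j$ *inner* if $\|y-x_j\|<sr_{\rm in}$. Assume an inner point exists, and consider which indices $I$ are compatible with $B$ and $Y=y$.

- If no shell contains $y$, only inner indices are compatible.
- If exactly one shell contains $y$, only its index is compatible. Its density at $y$ is below that of any inner point.
- If two or more shells contain $y$, no index is compatible.

In each case the total compatible density is at most $\sum_{j\text{ inner}}\varphi_s(y-x_j)$. Integrating over $y$ and dividing by $N+1$ gives $\mathbb P(B)\le\mathbb P(\|Z\|<r_{\rm in})\le e^{-c}$.

If $\|Z\|^2\le r_{\rm out}^2-H$ and $\Delta_I(s)\le H$, then either $Y$ is covered or $B$ occurs. So the coverage at noise level $s$ is at least
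$$\psi(H)-\mathbb P(\Delta_I(s)>H)-e^{-c}.$$
By (7), $\mathbb P(\Delta_I(s)>H)\le\mathbb P(\sigma_I>\sigma)+\eta+e^{-\sqrt Q}$. By the definition of $\sigma_i$, we have $W_\sigma(\mathcal X)\ge\mathbb P(\sigma_I>\sigma)-\eta$. Combining these bounds and averaging over $\mathcal X$ proves the claim. ∎

### B.2 Proof of Theorem 3.2

*Part 1.* Take $\varepsilon=\theta/2$ and $\Lambda=\Lambda_*((1-\theta)h)$. Since $\Lambda\le1+\sqrt{h/Q}$,
$$H(\Lambda)\le(1-\theta/2)h+\kappa\big(\sqrt Q+\sqrt h\big).$$
By (2), this is at most $h$ for large $N$. The claim follows from part 1 of Theorem 3.3.

*Part 2.* Put $s=(N+1)^{2/d}-1$, so that $Q=2ds/(1+s)$, and let $\sigma_c=s^{-1/2}$. At noise level $\sigma_c/\beta$, divide all points by the noise level. The points $X_0,\dots,X_N$ are then i.i.d. $\mathcal N(0,aI_d)$ with $a=\beta^2s$. The noisy test point is $Y=X_0+Z$. Probabilities below are over both the data and the noise.

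**Upper edge.** Let $\omega\to\infty$ with $\omega=o(\sqrt Q)$. Take $\beta=1-\omega/\sqrt Q$ and $\sigma_+=\sigma_c/\beta$. Let $q$ be the density of $\mathcal N(0,(1+a)I_d)$, and define
$$\iota=\log\frac{\varphi_1(Y-X_0)}{q(Y)}.$$
Direct calculation gives
$$\mathbb E\iota=\tfrac d2\log(1+a),\qquad \operatorname{Var}\iota=\frac{da}{1+a}\le\frac Q2.$$
Moreover,
$$\log(N+1)-\mathbb E\iota=\frac d2\log\frac{1+s}{1+a}\ge\frac{(1-\beta^2)Q}4\ge\frac{\omega\sqrt Q}4.$$

If $Y$ were drawn from $q$ independently of the data, $X_0$ would be its nearest point with probability $1/(N+1)$. Changing measure therefore gives, for any $t$,
$$\mathbb P\big(X_0\text{ is nearest},\ \iota\le\log(N+1)-t\big)\le e^{-t}.$$
Take $t=\omega\sqrt Q/8$ and apply Chebyshev's inequality. We obtain
$$\overline W_{\sigma_+}\le e^{-\omega\sqrt Q/8}+32/\omega^2\to0.\tag{8}$$

**Lower edge.** Now take $\beta=\Lambda_*((1+\theta/2)h)$ and $\sigma_-=\sigma_c/\beta$. By considering the cases $\beta\ge2$ and $\beta<2$, we get from (2) that
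$$\frac{\beta-1}\beta\sqrt Q\ge\min\Big\{\frac{\sqrt Q}2,\frac h{4\sqrt Q}\Big\}\to\infty.\tag{9}$$

Conditionally on $(X_0,Z)$, we have
$$\mathbb E\,e^{-\|Y-X_1\|^2/(2\beta)}=(1+\beta s)^{-d/2}\exp\Big(-\frac{\|Y\|^2}{2\beta(1+\beta s)}\Big).$$
Use Markov's inequality and a union bound over the $N\le(1+s)^{d/2}$ competitors. This gives
$$\mathbb P\big(\Delta_0(\sigma_-)\le h\mid X_0,Z\big)\le\exp\Big(\frac h{2\beta}+\xi-\frac d2\log\frac{1+\beta s}{1+s}\Big),\tag{10}$$
where
$$\xi=\frac{s\|Z\|^2-2\langle X_0,Z\rangle/\beta-\|X_0\|^2/\beta}{2(1+\beta s)}.$$

Put $g=d(\beta-1)s/(1+\beta s)$. Then $\mathbb E\xi=-g/2$, and the logarithmic term in (10) is at least $g/2$. The three terms of $\xi$ are uncorrelated, so
$$\operatorname{Var}\xi=\frac{d(s^2+2s+\beta^2s^2)}{2(1+\beta s)^2}\le\frac{\beta^2Q}2.$$
Since $(\beta-1)Q\le2h=o(d)$, we also have
$$g=\frac{(\beta-1)Q/2}{1+(\beta-1)Q/(2d)}=(1+o(1))\frac{(\beta-1)Q}2,\qquad \frac h{2\beta}=\frac{(\beta-1)Q}{2+\theta}.$$
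The exponent in (10) is thus at most $-c_\theta(\beta-1)Q+(\xi-\mathbb E\xi)$ for some constant $c_\theta>0$. By (9) and Chebyshev's inequality, it tends to $-\infty$ in probability. Hence $\mathbb P(\Delta_0(\sigma_-)\le h)\to0$.

**Conclusion.** By Markov's inequality, with probability $1-o(1)$ over the data,
$$W_{\sigma_+}(X_0)<1/2\qquad\text{and}\qquad\mathbb P_Z\big(\Delta_0(\sigma_-)\le h\big)<\theta.$$
The first bound excludes every $\sigma\ge\sigma_+$ from $\mathcal Z_{\delta-\theta}(X_0)$.

By (3), $\Delta_0(\sigma_-)>h$ implies $\Delta_0(\sigma)>h$ for all $\sigma\le\sigma_-$. Being covered requires $\|Z\|^2+\Delta_0(\sigma)\le r_{\rm out}^2$. For such $\sigma$ we therefore have $C_\sigma(X_0)<\psi(h)+\theta=1-\delta+\theta$, so they are excluded too.

By (9), we may choose $\omega\to\infty$ with $\omega/\sqrt Q=o((\beta-1)/\beta)$. Then $\Lambda=\sigma_+/\sigma_-$ satisfies $\Lambda(\Lambda-1)=(1+o(1))\beta(\beta-1)$. Hence $\Lambda\le\Lambda_*((1+\theta)h)$ for large $N$. ∎

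### B.3 Proof of Proposition 3.6

Let $x=x_i$, let $\rho$ be its nearest-neighbor distance, and put $T=r_{\rm out}^2-r_{\rm in}^2=4\sqrt{cd}+2c$.

Suppose first that $\rho^2\le2T\sigma^2$. Comparing $x_i$ with its nearest neighbor alone gives $1-\delta\le W_{\sigma'}(x_i)\le F(\rho/(2\sigma'))$. Hence $\sigma'/\sigma\le\sqrt{T/2}/z_\delta$.

Suppose instead that $\rho^2>2T\sigma^2$. With probability at least $1-\delta-e^{-c}$, the noisy point at level $\sigma$ is covered and $\|Z\|\ge r_{\rm in}$. In that case some $j$ has $\Delta_{ij}(\sigma)\le T\le\|v_{ij}\|^2/(2\sigma^2)$, and (3) gives $\Delta_{ij}(2\sigma)\le0$. So $W_{2\sigma}(x_i)\le\delta+e^{-c}<1-\delta$, which forces $\sigma'<2\sigma$. ∎

## Appendix C: Bounds on Coverage

### C.1 Proof of Theorem 4.1

*Part 1.* Let $i$ be good, with nearest-neighbor distance $\rho_i$, and put $r=\rho_i/\sigma$. A good point has a near competitor, so $\sigma^*:=\rho_i/\sqrt L\le\sigma_i$. Hence $\Delta_i(\sigma^*)>0$ with probability at least $1-\eta$.

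If $r\ge\sqrt L$, then on this event (3) with $\lambda=r/\sqrt L$ gives
$$\Delta_i(\sigma)\ge\lambda(\lambda-1)L=r(r-\sqrt L).$$
Therefore $C_\sigma(x_i)\le\psi(r(r-\sqrt L))+\eta$. If $r<\sqrt L$, we use $C_\sigma(x_i)\le1\le\psi(0)+e^{-c}$. Averaging over $i$ and $\mathcal X$, with the bad points contributing at most $e^{-\sqrt Q}$, proves the bound.

*Part 2.* We have $\|Z+te_1\|^2=\|Z\|^2+t^2+2tZ_1$. For $t\le d^{1/3}$, the last term is $o(\sqrt d)$ in probability. For $t>d^{1/3}$, we have $\psi(t^2)=o(1)$. By the central limit theorem it follows that, uniformly in $t\ge0$,
$$\Phi_{d,c}(t)\ge\psi(t^2)-e^{-c}-o(1).$$
Since $\sqrt L=o(d^{1/4})$, (1) gives $\psi(t(t-\sqrt L)_+)=\psi(t^2)+o(1)$, uniformly in $t$. Apply part 1 and let $\varepsilon\to0$.

*Parts 3 and 4.* Here $\log N=o(d)$. Each squared distance between two data points is distributed as $2\chi_d^2$. By a union bound, the squared nearest-neighbor distance of the test point is $2d(1+o(1))$ with probability tending to one. Also $s=(1+o(1))Q/(2d)$. So at $\sigma=\sigma_c/\beta$ we have $r=(1+o(1))\beta\sqrt Q$ in probability. By (8), there is $\sigma_+=(1+o(1))\sigma_c$ with $\overline W_{\sigma_+}\to0$.

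For part 3, apply part 2 of Theorem 3.3 at noise level $\Lambda\sigma$, with $\Lambda=\max\{1,\sigma_+/\sigma\}$. This gives
$$\overline C_\sigma\ge\psi(H(\Lambda))-e^{-c}-\varepsilon-o(1).$$
To prove uniformity in $\sigma$, it suffices to treat two kinds of subsequence.

- If $\beta^2Q=O(\sqrt d)$, then $H(\Lambda)$ and $r(r-\sqrt Q)_+$ both equal $\beta(\beta-1)_+Q+(O(\varepsilon)+o(1))\sqrt d$, in probability. Use (1) and let $\varepsilon\to0$.
- If $\beta^2Q/\sqrt d\to\infty$, then $\beta\to\infty$, because $Q=O(\sqrt d)$. So $\mathbb E\,\psi(r(r-\sqrt Q)_+)\to0$, and there is nothing to prove.

For part 4, take $\sigma=\sigma_+$ and $\Lambda=1$ in part 2 of Theorem 3.3. Since $\sqrt Q=o(\sqrt d)$, letting $\varepsilon\to0$ gives $\overline C_\sigma\ge1-2e^{-c}-o(1)$. On the other hand, $r^2=(1+o(1))Q\gg\sqrt d$ in probability. The event defining $\Phi_{d,c}(r)$ requires $r^2+2rZ_1\le r_{\rm out}^2-r_{\rm in}^2=O(\sqrt d)$, so its probability tends to zero. ∎

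### C.2 Proof of Proposition 4.2

Fix $y$ and let $\ell_j=\varphi_\sigma(y-X_j)$. For $t>0$, let $B_t$ be the number of indices $j$ with $\ell_j>t$. It is binomial, with mean $\nu=\nu(y,t)$. Put
$$f(y,t)=\mathbb E(B_t-1)_+=\nu-1+(1-\nu/N)^N.$$
Since $W_\sigma(\mathcal D)=\frac1N\int\max_j\ell_j\,dy$, we have
$$1-\mathbb E\,W_\sigma(\mathcal D)=\frac1N\int\!\!\int_0^\infty f(y,t)\,dt\,dy.$$

If $\nu\le2$, Bernoulli's inequality gives $(1-\nu/N)^N\ge(1-\nu/2)^2$, so $f\ge\nu^2/4$. If $\nu\ge2$, then $f\ge\nu/2$. In both cases $\nu\le\alpha+f/\alpha$ for every $\alpha\in(0,1/2]$. By subadditivity of the minimum,
$$\mathbb E\min\{p_\sigma(y),p_{\mathcal D,\sigma}(y)\}\le\mathbb E\min\{Np_\sigma(y),\ell_1\}=\frac1N\int_0^{Np_\sigma(y)}\nu\,dt\le\alpha\,p_\sigma(y)+\frac1{N\alpha}\int_0^\infty f\,dt.$$
Integrate over $y$ and take $\alpha=\sqrt{1-\mathbb E\,W_\sigma(\mathcal D)}$. If this value exceeds $1/2$, the claimed bound exceeds one and holds trivially. ∎
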